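\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Convergence Theorems for an Iterated Non-Local Filter:\\
Mimicking the Oracle on Patch Sets of Low Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Non-Local Means Filter compares noisy patches of $m$ pixels two at a time. In general, such a comparison cannot detect a mean squared difference much smaller than $\sigma^2/\sqrt m$. We prove that this level can be passed in polynomial time, by alternating the grouping of patches with singular value thresholding. If the clean patches of an $n$-pixel image form a set of bounded doubling dimension, smooth or not, the risk is at most the risk bound of the best patch-based ``Oracle'' plus $\sigma^2/m$, up to a power of $\ln n$. We then consider images $g\circ G$, where $G$ has H\"older smoothness $1<\beta\le2$ and $g$ is an unknown, not necessarily monotone function of smoothness $1/2<\gamma\le1$. We assume a roughness condition on $g$, which holds almost surely after an arbitrarily small random perturbation. A polynomial-time variant of the filter then attains the optimal rate $n^{-\gamma\beta/(\gamma\beta+1)}$, up to logarithms.
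\end{abstract}

\section{Introduction}

Consider the problem of recovering an image $f:\I\to[0,1]$ from
\begin{equation}
Y(x)=f(x)+\varepsilon(x),\qquad x\in\I, \label{model}
\end{equation}
where $\I$ is the regular grid of $n=N^2$ pixels in the unit square, and the $\varepsilon(x)$ are independent centered Gaussian variables of known variance $\sigma^2$.

The Non-Local Means Filter of Buades, Coll and Morel (2005 \cite{BCM}) averages pixels whose surrounding patches look alike. Jin, Grama and Liu (2012 \cite{JGL}) view it as an imitation of an ``Oracle'' that knows the true similarities. They estimate the squared similarities from patches of $m$ pixels, with an error of order $\sqrt{\ln n/m}$. After splitting the pixels into two independent parts, they obtain the classical rate for H\"older images; see also \cite{JGKL}. Rates for edges, cartoons and regular patterns were found by Arias-Castro, Salmon and Willett (2012 \cite{ASW}) and by Maleki, Narayan and Baraniuk (2012 \cite{MNB}). Duval, Aujol and Gousseau (2011 \cite{DAG}) studied the bias and the variance in the space of patches.

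The error $m^{-1/2}$ is inherent in comparing patches by pairs. No test based on two arbitrary noisy patches detects a mean squared difference $o(\sigma^2/\sqrt m)$ \cite{IS}. The Oracle of a very repetitive image works at a much finer resolution, so pairwise comparisons cannot identify the patches that it averages. Later filters treat whole groups of patches, and form the groups again from the restored image: see Dabov et al.\ (2007 \cite{BM3D}), Chatterjee and Milanfar (2009 \cite{CM}) and Gu et al.\ (2014 \cite{WNNM}). The authors of \cite{JGL} hoped that their approach would extend to the successors of Non-Local Means. We know of no theorem showing that regrouping reaches the accuracy of the Oracle.

In this paper we prove such a theorem for a filter of this family. We attach to each set of patches an integer $r$, its \emph{local rank}, which is bounded whenever the doubling dimension is bounded. For every image, extended periodically, and every patch size, we obtain
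\[
\text{risk}\ \le\ C\,r\,(\ln n)^6\Bigl(\text{risk bound of the best Oracle}+\frac{\sigma^2}{m}\Bigr).
\]
The whole image is searched, the parameters are chosen from the data, and all iterations use the same observations. The rate is minimax up to the factor $r(\ln n)^6$ on the classes of Theorem \ref{thm:lower}. The idea that patches form a low-dimensional set is that of Peyr\'e (2009 \cite{Peyre}), but we need neither a smooth manifold nor a lower bound on the density of patches.

Our second result concerns images $g\circ G$ with smooth level lines and a rough profile across them. For $1/2<\gamma\le1$ and $1<\beta\le2$, the local estimator of Juditsky, Lepski and Tsybakov (2009 \cite{JLT}) has squared error $n^{-2\gamma/(2\gamma+1+1/\beta)}$ up to logarithms, which is optimal in the supremum norm. In mean square the minimax rate is the faster $n^{-\gamma\beta/(\gamma\beta+1)}$. Schmidt-Hieber (2020 \cite{SH}) attains it up to logarithms, for a random design, by a global minimization over neural networks for which no efficient algorithm is known. The efficient method of Wu and Maggioni (2024 \cite{WM}) requires $g$ to be coarsely monotone and $G$ to be the projection on a curve. We attain the minimax rate, up to logarithms, in polynomial time for every $G$ and every \emph{rough} $g$, and we show that roughness is generic. For $\gamma=1$ and $\beta=2$ the rate is $n^{-2/3}$, against $n^{-4/7}$ in \cite{JLT} and $n^{-1/2}$ in \cite{JGL}.

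Both results come from one contraction argument. If the image is known with error $\delta$, the patches can be sorted into groups of radius about $\delta$. A set of low dimension is, within each ball, much closer to a subspace of low dimension than the radius of the ball. Thresholding the singular values of each group therefore divides the error by a constant, until the level of the Oracle is reached.

Repeated spectral steps were used for Gaussian mixtures by Vempala and Wang \cite{VW} and for ranking by Pilliat, Carpentier and Verzelen \cite{PCV}. Multiscale singular value decompositions appear in \cite{LMR}, and smooth manifolds of positive reach are fitted under large noise in \cite{FILN}. For many clusters in general position, the low-degree bounds of Even, Giraud and Verzelen \cite{EGV} indicate that efficient methods cannot improve on pairwise distances. This suggests that some geometric hypothesis is needed.

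Section \ref{sec:main} introduces the Oracle and the filter and states the oracle inequalities. Section \ref{sec:level} treats images with smooth level lines. Section \ref{sec:concl} concludes, and Section \ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:main}

\subsection{Notations}

Let $\I=\{1/N,\dots,1\}^2$, $n=N^2\ge4$ and $L=\ln n$. We assume throughout that $\sigma\ge n^{-1/2}$. The letters $C$ and $c_0$ denote positive constants that may change from line to line; in this section they are absolute. We write $|S|$ for the cardinality of a set, and $|a|_1$, $|a|_2$ for the usual norms of a vector. The risk of an estimator is
\[
R(\widehat f,f)=\E\|\widehat f-f\|_n^2,\qquad \|e\|_n^2=\frac1n\sum_{x\in\I}e(x)^2 .
\]

In this section images are extended periodically. Let $\mathbf U$ be a square of $m\le n$ pixel offsets. The \emph{patch} of $f$ at $x$ is $P_xf=(f(x+u))_{u\in\mathbf U}$, and $\mathcal P_m(f)=\{P_xf:x\in\I\}$. Patches carry the norm $\|v\|^2=m^{-1}\sum_u v(u)^2$, so that
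\begin{equation}
\frac1n\sum_{x\in\I}\|P_xe\|^2=\|e\|_n^2. \label{iso}
\end{equation}
A \emph{dictionary} is a finite nonempty set $\M\subset[0,1]^{\mathbf U}$. We put
\[
d^2(f,\M)=\frac1n\sum_{x\in\I}\dist^2(P_xf,\M).
\]

A finite family $X=(X_i)_{i\in S}$ of vectors in a Hilbert space is regarded as a matrix with rows $X_i$. Its rank is the dimension of their span, and
\[
\|X\|_F^2=\sum_i\|X_i\|^2,\qquad \|X\|_{\op}=\sup_{|a|_2=1}\Bigl\|\sum_ia_iX_i\Bigr\|.
\]
We denote by $\mathcal T_\tau(X)$ the matrix obtained by setting to zero the singular values that do not exceed $2\tau$. \emph{Polynomial time} means $n^{O(1)}$ elementary operations on real numbers and singular value decompositions of polynomial size.

\subsection{The ``Oracle'' and the local rank}

Let $\rho(x,y)=\|P_xf-P_yf\|$ be the true similarity function. For nonnegative weights $w$ on $\I$ with sum one, the decomposition into bias and variance gives
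\[
\E\Bigl\|\sum_yw(y)P_yY-P_xf\Bigr\|^2\le J_x(w):=\Bigl(\sum_yw(y)\rho(x,y)\Bigr)^2+\sigma^2\sum_yw(y)^2 .
\]
For $m=1$ this is the bound on which \cite{JGL} is built. We let the Oracle choose the best weights separately at every pixel, and we define its risk bound by
\[
\mathcal O_m(f)=\frac1n\sum_{x\in\I}\min_wJ_x(w).
\]
This minimum covers every search window and every bandwidth.

\begin{definition}
Let $\M$ be a subset of a Hilbert space and $0<\kappa\le1/2$. We denote by $r_\kappa(\M)$ the least integer $r\ge1$ with the following property. For every closed ball of radius $t\ge1/n$, there is a linear subspace of dimension at most $r$ that lies within distance $\kappa t$ of every point of $\M$ in the ball. The \emph{local rank} of $\M$ is $r(\M)=r_{1/64}(\M)$.
\end{definition}

The local rank does not increase on passing to a subset. Say that $\M$ has \emph{doubling dimension} at most $q$ if its part in any ball can be covered by $2^q$ balls of half the radius. Halving six times and taking the span of the centers gives
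\begin{equation}
r(\M)\le2^{6q}. \label{doubling}
\end{equation}
For example, suppose that the patches depend on a parameter $\theta\in[0,1]^k$, and that their distances are comparable to $|\theta-\theta'|_2^\gamma$. Then the local rank is bounded independently of $m$, although for $\gamma<1$ the parametrization is nowhere differentiable.

\subsection{Construction and convergence of the filter}

We form the groups by the following \emph{greedy grouping with budget $K$}. Its input is a finite set of items $i$, a finite set of candidate centers $c$ with prices $\pi(c)\in[1,K]$, and dissimilarities $\Delta(i,c)\in[0,1]$. For a list $\mathcal C$ of centers put
\[
\Gamma(\mathcal C)=\sum_i\min_{c\in\mathcal C}\Delta(i,c),
\]
where an empty minimum equals $1$. Starting from the empty list, append a candidate that gives the largest decrease of $\Gamma$ per unit of price; repetitions are allowed. Stop when the total price reaches $2KL$. Then assign each item to a selected center of least dissimilarity. The items with the same center form a \emph{group}.

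Let $C_1$ be the absolute constant of Lemma \ref{lem:noise} below.

\medskip
\noindent\rule{\textwidth}{.2pt}

\noindent\textbf{Algorithm 1}\quad Iterated non-local filter with parameters $m,K\le n$.

\noindent\rule{\textwidth}{.2pt}

\noindent Start from any image $f_0$ with values in $[0,1]$. For $t=0,\dots,T-1$, where $T=\lceil\log_2n\rceil$:
\begin{enumerate}
\item \emph{Grouping.} Apply the greedy grouping with budget $K$ to the pixels $x\in\I$. The candidates are the patches of $f_t$, all prices are $1$, and $\Delta(x,c)=\|P_xf_t-c\|^2$.
\item \emph{Filtering.} For each group $S$ compute
\[
(\widehat X_x)_{x\in S}=\mathcal T_{\tau_S}\bigl((P_xY)_{x\in S}\bigr),\qquad \tau_S^2=C_1\sigma^2L^4\Bigl(1+\frac{|S|}m\Bigr).
\]
\item \emph{Aggregation.} Let $f_{t+1}(y)$ be $m^{-1}\sum_{u\in\mathbf U}\widehat X_{y-u}(u)$, clipped to $[0,1]$.
\end{enumerate}
Return $\widehat f_{m,K}=f_T$.

\noindent\rule{\textwidth}{.2pt}

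\begin{theorem}\label{thm:main}
There is an event of probability at least $1-n^{-2}$, depending only on the noise, on which the following holds. For every image $f$, all $m,K\le n$ and every dictionary $\M$ with $|\M|\le K$,
\begin{equation}
\|\widehat f_{m,K}-f\|_n^2\le C\,d^2(f,\M)+C\,r(\M)\,\sigma^2L^6\Bigl(\frac Kn+\frac1m\Bigr). \label{main}
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:p1}. The groups depend on the same noise that they are used to remove, and no splitting of the data is made.

To choose the parameters we use the duplication device of Nemirovski \cite{Nem}. Draw an independent standard Gaussian image $Z$ and put $Y^\pm=Y\pm\sigma Z$. These are two independent observations of $f$, with noise level $\sqrt2\sigma$. Compute all the $\widehat f_{m,K}$ from $Y^+$ at this noise level, starting from $f_0=0$. Let $\widehat f$ be the one closest to $Y^-$. This filter runs in polynomial time and needs only $\sigma$.

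\begin{theorem}\label{thm:oracle}
For every image $f:\I\to[0,1]$,
\begin{equation}
R(\widehat f,f)\le C\inf_{m,\M}\Bigl\{d^2(f,\M)+r(\M)\,\sigma^2L^6\Bigl(\frac{|\M|}n+\frac1m\Bigr)\Bigr\}. \label{adapt}
\end{equation}
Moreover,
\begin{equation}
R(\widehat f,f)\le CL^6\min_m\ r\bigl(\mathcal P_m(f)\bigr)\Bigl(\mathcal O_m(f)+\frac{\sigma^2}m\Bigr). \label{mimic}
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:p2}. In (\ref{adapt}) the patches need only be close in mean square to a set of small local rank, so exceptional patches are allowed.

Suppose that $\mathcal P_m(f)$ has doubling dimension at most $q$. For each $i\ge0$ it contains a dictionary of at most $2^{qi}$ points with $d(f,\M)\le2^{1-i}$. Optimizing over $i$ in (\ref{adapt}) and using (\ref{doubling}) gives
\[
R(\widehat f,f)\le C_qL^6\Bigl\{\Bigl(\frac{\sigma^2}n\Bigr)^{2/(q+2)}+\frac{\sigma^2}m\Bigr\}.
\]

For the lower bound, let $\mathcal S(m,r,\delta)$ be the class of images that admit a dictionary of patches of size $m$ with
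\[
r(\M)\le r,\qquad d^2(f,\M)+\sigma^2|\M|/n\le\delta^2 .
\]
By (\ref{adapt}), the risk of $\widehat f$ on this class is at most $CrL^6(\delta^2+\sigma^2/m)$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_2$ such that, if $\sqrt m$ divides $N$, $r\ge C_2L^2$ and $16\sigma^2m/n\le\delta^2\le\sigma^2\le1$, then every estimator $\widetilde f$ satisfies
\[
\sup_{f\in\mathcal S(m,r,\delta)}R(\widetilde f,f)\ge c_0\Bigl(\delta^2+\frac{\sigma^2}m\Bigr).
\]
\end{theorem}

The proof is in Section \ref{sec:p3}.

\section{Convergence theorem for images with smooth level lines}\label{sec:level}

Fix $\sigma>0$, $1/2<\gamma\le1$ and $1<\beta\le2$. Let $\mathcal G_\beta$ be the set of differentiable functions $G:[0,1]^2\to[0,1]$ with
\[
|\nabla G(x)|_2\le1,\qquad|\nabla G(x)-\nabla G(y)|_2\le|x-y|_2^{\beta-1}.
\]
Critical points are allowed. We consider the images $f=g\circ G$ on $\I$, where $G\in\mathcal G_\beta$ and
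\begin{equation}
g:\mathbb R\to[0,1],\qquad|g(s)-g(t)|\le|s-t|^\gamma. \label{holder}
\end{equation}
Both $g$ and $G$ are unknown. No periodic extension is used here.

Let $\Omega=[-1,1]^2$. In this section $\|\cdot\|$ is the $L^2$ norm for the uniform probability on $\Omega$, and $\osc p=\max_\Omega p-\min_\Omega p$.

\begin{definition}
A function $g$ is \emph{rough} with constant $b>0$ if, for all $0<s\le1$ and all affine functions $p,p':\Omega\to[-1,2]$ with $\osc p\ge s$ and $\sup_\Omega|p-p'|\ge s$,
\begin{equation}
\|g\circ p-g\circ p'\|\ge\omega(s):=\frac{b\,s^\gamma}{\ln^3(e/s)}. \label{rough}
\end{equation}
\end{definition}

Thus $g$ has detail at all scales, and different pieces of its graph can be told apart. This is the typical case, in the spirit of prevalence \cite{HSY}. Let $\Lambda(t)=\max\{0,\min(t,1-t)\}$, let $\xi_{jl}$ be independent symmetric random signs, and put
\[
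\xi(t)=\sum_{j\ge1}j^{-2}2^{-j\gamma}\sum_{l\in\mathbb Z}\xi_{jl}\,\Lambda(2^jt-l).
\]
The inner sum is $2^j$-Lipschitz and bounded by $1/2$. Hence $|\xi|\le1$ and $|\xi(s)-\xi(t)|\le2|s-t|^\gamma$.

\begin{theorem}\label{thm:generic}
For every $\gamma$-H\"older function $g_0$ and every $\nu>0$, the function $g_0+\nu\xi$ is almost surely rough, with some random constant $b>0$.
\end{theorem}

The proof is in Section \ref{sec:p4}.

Patches along a level line agree only after a rotation and a change of scale. We therefore allow these transformations in the grouping, as is done in affine versions of Non-Local Means \cite{FB}. Put
\[
\eta=\frac{\lceil Nn^{-1/(2\gamma\beta+2)}\rceil}N,\qquad K=L^2\eta^{-2},\qquad B=\lceil L^{10}\rceil .
\]
We identify an image with the step function that is constant on each pixel square $x+(-1/N,0]^2$. Then $\|\cdot\|_n$ is the norm of $L^2([0,1]^2)$.

Divide the plane into square cells of side $\eta$, aligned with the pixels. A cell $Q$ is \emph{inner} if its center $x_Q$ lies in the unit square at distance at least $23\eta$ from the boundary. The pixels outside the inner cells form the \emph{border}. A \emph{view} of an inner cell $Q$ is a map
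\[
\phi(u)=x+\ell A_\alpha u,\quad u\in\Omega,\qquad 4\eta\le\ell\le8\eta,\qquad Q\subset\phi(\Omega),
\]
where $A_\alpha$ is the rotation by $\alpha\in[0,2\pi)$, and $\alpha$, $\ell$ and the coordinates of $x$ are multiples of $1/n$. The square $\phi(\Omega)$ lies within $23\eta$ of $x_Q$.

Let $V_{D,D'}$ be the space of functions that are constant on the rectangles of the regular $D\times D'$ partition of $\Omega$, with $D$ divisions in the first coordinate. Let $\Pi_{D,D'}$ be the orthogonal projection on it. Let $C_3$ be the absolute constant of Lemma \ref{lem:noise2} below.

\medskip
\noindent\rule{\textwidth}{.2pt}

\noindent\textbf{Algorithm 2}\quad Iterated non-local filter with rotated patches.

\noindent\rule{\textwidth}{.2pt}

\noindent At each border pixel, all iterates equal the mean of $Y$ over the pixels within distance $n^{-1/(2\gamma+2)}$, clipped to $[0,1]$. Put $f_0=0$ on the inner cells. For $t=0,\dots,T-1$:
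\begin{enumerate}
\item \emph{Grouping.} Apply the greedy grouping with budget $K$ to the inner cells. The candidates are the functions $\Pi_{D,1}(f_t\circ\phi)$, with price $D$, for all views $\phi$ of all inner cells and all $D=1,2,4,\ldots\le K$. The dissimilarity $\Delta(Q,c)$ is the minimum of $\|f_t\circ\phi-c\|^2$ over the views of $Q$. Let $\phi_Q$ attain this minimum for the center assigned to $Q$.
\item \emph{Filtering.} For each group $S$, whose center has price $D$, compute
\[
(\widehat X_Q)_{Q\in S}=\mathcal T_{\tau_S}\bigl((\Pi_{DB,B}(Y\circ\phi_Q))_{Q\in S}\bigr),\qquad\tau_S^2=\frac{C_3\sigma^2L}{n\eta^2}\bigl(DB^2+|S|\bigr).
\]
\item \emph{Aggregation.} On each pixel of $Q$, let $f_{t+1}$ be the mean of $\widehat X_Q\circ\phi_Q^{-1}$ over the pixel square, clipped to $[0,1]$.
\end{enumerate}
Return $\check f=f_T$.

\noindent\rule{\textwidth}{.2pt}
\medskip

There are polynomially many views and candidates, and all inner products reduce to areas of polygons. Hence Algorithm 2 runs in polynomial time. It uses only $\sigma$, $\gamma$ and $\beta$.

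\begin{theorem}\label{thm:level}
Let $1/2<\gamma\le1$ and $1<\beta\le2$. Suppose that $g$ satisfies (\ref{holder}) and is rough with constant $b$. Then for $n\ge n_0$,
\begin{equation}
\sup_{G\in\mathcal G_\beta}R(\check f,g\circ G)\le CL^{55}\,n^{-\frac{\gamma\beta}{\gamma\beta+1}}. \label{levelup}
\end{equation}
Conversely, for $n\ge n_0$, every estimator $\widetilde f$, even one that knows $g$, satisfies
\begin{equation}
\sup_{G\in\mathcal G_\beta}R(\widetilde f,g\circ G)\ge c_0L^{-6}\,n^{-\frac{\gamma\beta}{\gamma\beta+1}}. \label{levellow}
\end{equation}
The constants $C,c_0,n_0$ depend only on $\sigma,\gamma,\beta$ and $b$.
\end{theorem}

The proof is in Section \ref{sec:p5}. These images have smoothness $\gamma$, but they are restored at the rate that belongs to smoothness $\gamma\beta$.

The theorem also bears on the original Oracle of \cite{JGL}, which knows $|f(x)-f(y)|$. Dividing the gray scale into $k$ intervals gives $\mathcal O_1(f)\le k^{-2}+\sigma^2k/n$, so $\mathcal O_1(f)\le Cn^{-2/3}$ for every image. For $\gamma=1$ and $\beta=2$, the filter $\check f$ reaches this rate, up to logarithms, without an Oracle.

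\section{Conclusion}\label{sec:concl}

When the patches have small local rank, repeated grouping and thresholding mimics the Oracle with a remainder $\sigma^2/m$, where pairwise comparison has resolution $\sigma^2/\sqrt m$. The same mechanism gives the minimax rate in polynomial time for images with smooth level lines and a rough profile. Both statements hold up to logarithmic factors.

The theorems concern Algorithms 1 and 2, and not the published implementations of the filters in \cite{BM3D,CM,WNNM}. We have not optimized the logarithmic factors, which are large, and we make no claim about numerical performance. The best dependence on the local rank is not determined here.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Auxiliary lemmas}

The first lemma is the classical analysis of greedy selection \cite{NWF}.

\begin{lemma}\label{lem:greedy}
Suppose that there are $M$ items. The list $\mathcal C$ produced by the greedy grouping has total price at most $3KL$. For every list $\mathcal C^*$ of total price at most $K$,
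\[
\Gamma(\mathcal C)\le\Gamma(\mathcal C^*)+Mn^{-2}.
\]
\end{lemma}

\begin{proof}
The total price is at most $2KL+K\le3KL$. For any current list $\mathcal C$, considering each item separately shows that
\[
\Gamma(\mathcal C)-\Gamma(\mathcal C^*)\le\sum_{c\in\mathcal C^*}\bigl(\Gamma(\mathcal C)-\Gamma(\mathcal C\cup\{c\})\bigr).
\]
While the gap on the left is positive, some candidate therefore decreases $\Gamma$ by at least $1/K$ times the gap per unit of price. A step of price $\pi$ multiplies the gap by at most $1-\pi/K\le e^{-\pi/K}$. The initial gap is at most $M$, and the total price is at least $2KL$.
\end{proof}

The second lemma is a known inequality for rank-penalized least squares \cite{BSW}.

\begin{lemma}\label{lem:svd}
Let $P=(P_i)_{i\in S}$ and $E=(E_i)_{i\in S}$, with $\|E\|_{\op}\le\tau$, and let $\widehat X=\mathcal T_\tau(P+E)$. For every finite-dimensional subspace $W$,
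\[
\|\widehat X-P\|_F^2\le3\sum_{i\in S}\dist^2(P_i,W)+16\tau^2\dim W .
\]
\end{lemma}

\begin{proof}
By the Eckart--Young theorem, $\widehat X$ minimizes $\|P+E-X\|_F^2+4\tau^2\rank X$. Let $X^*$ consist of the projections of the $P_i$ on $W$. Let $\widehat k$ and $k$ be the ranks of $\widehat X$ and $X^*$. Then
\[
\|\widehat X-P\|_F^2+4\tau^2\widehat k\le\|X^*-P\|_F^2+4\tau^2k+2\langle E,\widehat X-X^*\rangle .
\]
The last term is at most
\[
2\tau\sqrt{\widehat k+k}\,\|\widehat X-X^*\|_F\le4\tau^2(\widehat k+k)+\tfrac12\|\widehat X-P\|_F^2+\tfrac12\|X^*-P\|_F^2 .
\]
Rearranging gives the result, since $k\le\dim W$.
\end{proof}

The third lemma reduces the distance of every patch to the center of its group, including patches that were badly grouped. This is why a control in mean square will be enough.

\begin{lemma}\label{lem:space}
Suppose that $\|v-c\|\le1$ for all $v\in\M$. There is a subspace $W$ with $\dim W\le3L\,r_\kappa(\M)$ such that, for every vector $P$,
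\[
\dist(P,W)\le2\kappa\|P-c\|+2\dist(P,\M)+1/n .
\]
\end{lemma}

\begin{proof}
Take the subspaces that the definition of $r_\kappa$ provides for the balls of center $c$ and radii $2^i/n$, $0\le i\le\lceil\log_2n\rceil$. There are at most $3L$ of them; let $W$ be their sum. Each $v\in\M$ lies in one of these balls of radius at most $\max(2\|v-c\|,1/n)$. Thus $\dist(v,W)\le2\kappa\|v-c\|+1/n$, and
\[
\dist(P,W)\le(1+2\kappa)\|P-v\|+2\kappa\|P-c\|+1/n .
\]
Take the infimum over $v$ and use $\kappa\le1/2$.
\end{proof}

The last lemma controls the noise in all groups at once, although the patches overlap. The covering argument is the one used for random circulant matrices in \cite{KMR}.

\begin{lemma}\label{lem:noise}
There is an absolute constant $C_1$ such that, with probability at least $1-n^{-2}$, for all patch sizes $m$ and all $S\subset\I$,
\[
\|(P_x\varepsilon)_{x\in S}\|_{\op}^2\le C_1\sigma^2L^4(1+|S|/m).
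\]
\end{lemma}

\begin{proof}
Identify $\I$ with the group $(\mathbb Z/N\mathbb Z)^2$. For an integer $1\le s\le2n$ put
\[
\mathcal A_s=\{a\in\mathbb R^{\I}:|a|_2\le1,\ |a|_1\le\sqrt s\},\qquad Z_s=\sup_{a,w\in\mathcal A_s}\sum_y\varepsilon(y)\,(a*w)(y).
\]
The operator norm in the statement is $m^{-1/2}$ times the supremum of $\sum_{x,u}a(x)w(u)\varepsilon(x+u)$ over Euclidean unit vectors $a$ and $w$ supported on $S$ and $\mathbf U$. It is therefore at most $m^{-1/2}Z_{|S|+m}$. It suffices to show that $Z_s\le C\sigma L^2\sqrt s$ for all $s\le2n$, with the stated probability.

Let $|a|_*$ be the largest modulus of the unnormalized Fourier coefficients of $a$, so that $|a*w|_2\le|a|_*|w|_2$. Every $a\in\mathcal A_s$ is the expectation of a random vector whose values are $0$ or $\pm\sqrt s$ times a coordinate vector. Let $\bar a$ be the mean of $k$ independent copies of this vector. Hoeffding's inequality, applied to the real and imaginary parts at the $n$ frequencies, gives $\E|\bar a-a|_*\le C\sqrt{sL/k}$. The mean $\bar a$ takes at most $(2n+1)^k$ values, in a set that does not depend on $a$. Hence, for $0<t\le2\sqrt s$, the set $\mathcal A_s$ has a $t$-net for $|\cdot|_*$ with at most $\exp(CsL^2/t^2)$ points. After changing $C$, the net can be taken inside $\mathcal A_s$.

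For $a,a',w,w'\in\mathcal A_s$ we have
\[
|a*w-a'*w'|_2\le|a-a'|_*+|w-w'|_*,\qquad|a*w|_2\le\sqrt s .
\]
So the set of these convolutions has Euclidean entropy at most $CsL^2/t^2$ at radius $t$. Dudley's inequality, truncated at $t=n^{-1/2}$, gives
\[
\E Z_s\le Cn^{-1/2}\E|\varepsilon|_2+C\sigma\int_{n^{-1/2}}^{2\sqrt s}\frac{L\sqrt s}t\,dt\le C\sigma L^2\sqrt s .
\]
Finally, $Z_s$ is a $\sqrt s$-Lipschitz function of $\varepsilon$. By Gaussian concentration it exceeds $\E Z_s+\sigma\sqrt{8sL}$ with probability at most $n^{-4}$. A union bound over $s\le2n$ ends the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:p1}

We work on the event of Lemma \ref{lem:noise}; the rest of the argument is deterministic. Write $d=d(f,\M)$, $r=r(\M)$, $\kappa=1/64$ and $\delta_t=\|f_t-f\|_n$.

We first bound the radius of the groups. Let $v(x)$ be a point of $\M$ nearest to $P_xf$, and put $e_x=\|P_xf_t-v(x)\|$. By (\ref{iso}),
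\[
\frac1n\sum_xe_x^2\le2\delta_t^2+2d^2 .
\]
In each class of pixels with the same $v(x)$, choose a pixel $x^*$ with the least $e_x$. Every $x$ in the class satisfies $\|P_xf_t-P_{x^*}f_t\|\le2e_x$. These at most $K$ candidates form a list $\mathcal C^*$ with $\Gamma(\mathcal C^*)\le8n(\delta_t^2+d^2)$. Let $c(x)$ be the center that the algorithm assigns to $x$. Lemma \ref{lem:greedy} and (\ref{iso}) give
\begin{equation}
\frac1n\sum_x\|P_xf-c(x)\|^2\le2\delta_t^2+\frac2n\Gamma(\mathcal C)\le18\delta_t^2+16d^2+2n^{-2}. \label{radius}
\end{equation}

Next consider a group $S$ with center $c$. Both $c$ and the points of $\M$ have entries in $[0,1]$, so Lemma \ref{lem:space} applies. We use its subspace in Lemma \ref{lem:svd}, whose hypothesis holds by Lemma \ref{lem:noise}. This yields
\[
\sum_{x\in S}\|\widehat X_x-P_xf\|^2\le\sum_{x\in S}\Bigl(36\kappa^2\|P_xf-c\|^2+36\dist^2(P_xf,\M)+\frac9{n^2}\Bigr)+48Lr\tau_S^2 .
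\]
There are at most $3KL$ groups, and their sizes add up to $n$. Hence
\[
\sum_S\tau_S^2\le C_1\sigma^2L^4(3KL+n/m).
\]

Clipping does not increase the error, so Jensen's inequality gives $\delta_{t+1}^2\le n^{-1}\sum_x\|\widehat X_x-P_xf\|^2$. We sum over the groups and insert (\ref{radius}). Since $36\cdot18\,\kappa^2<1/4$ and $n^{-2}\le\sigma^2/m$, we obtain
\[
\delta_{t+1}^2\le\frac14\delta_t^2+Cd^2+Cr\sigma^2L^6\Bigl(\frac Kn+\frac1m\Bigr).
\]
As $\delta_0\le1$ and $4^{-T}\le n^{-2}$, iteration proves (\ref{main}). \qed

\subsection{Proof of Theorem \ref{thm:oracle}}\label{sec:p2}

Fix $m$ and $\M$. After discarding unused points, we may assume that $K=|\M|\le n$. Let $F=\widehat f_{m,K}$, computed from $Y^+$. The loss never exceeds $1$, so by Theorem \ref{thm:main} the risk of $F$ is bounded by the right side of (\ref{main}), with a larger $C$.

Condition on $Y^+$. Since $\widehat f$ is at least as close to $Y^-$ as $F$ is,
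\[
\|\widehat f-f\|_n^2\le\|F-f\|_n^2+2\zeta\|\widehat f-F\|_n .
\]
Here $\zeta$ is the maximum of $|\langle Y^--f,F'-F\rangle_n|/\|F'-F\|_n$ over the at most $n^2$ computed images $F'\ne F$, and $\zeta=0$ if there are none. Each ratio is the absolute value of a centered Gaussian variable of variance $2\sigma^2/n$, so $\E\zeta^2\le C\sigma^2L/n$. As in Lemma \ref{lem:svd}, we deduce
\[
\|\widehat f-f\|_n^2\le3\|F-f\|_n^2+8\zeta^2,
\]
which proves (\ref{adapt}).

For (\ref{mimic}) it suffices to find $\M\subset\mathcal P_m(f)$ with
\begin{equation}
d^2(f,\M)\le16\,\mathcal O_m(f),\qquad\sigma^2|\M|/n\le16\,\mathcal O_m(f). \label{MP}
\end{equation}
We adapt a construction of Mettu and Plaxton \cite{MP}. Put
\[
t_x=2\bigl(\min_wJ_x(w)\bigr)^{1/2},\qquad\mathbf B_x=\{y\in\I:\rho(x,y)\le t_x\}.
\]
The minimizing weights satisfy $\sum_yw(y)\rho(x,y)\le t_x/2$, so they give mass at least $1/2$ to $\mathbf B_x$. By the Cauchy--Schwarz inequality, $\sum_yw(y)^2\ge1/(4|\mathbf B_x|)$. Therefore
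\begin{equation}
\sigma^2\le t_x^2\,|\mathbf B_x|. \label{ball}
\end{equation}

Visit the pixels in order of nondecreasing $t_x$. Select $x$ unless a previously selected $z$ satisfies $\rho(x,z)\le2t_x$. Let $\M$ consist of the patches of the selected pixels. Then $\dist(P_xf,\M)\le2t_x$ for all $x$, which is the first inequality of (\ref{MP}).

The sets $\mathbf B_x$ of the selected pixels are disjoint. Moreover, if $x$ is selected and $y\in\mathbf B_x$, then $t_y\ge t_x/2$. Otherwise $y$ is visited before $x$, and some $z$ selected before $x$ satisfies $\rho(y,z)\le2t_y<t_x$. This gives $\rho(x,z)<2t_x$, a contradiction. By (\ref{ball}),
\[
\sigma^2|\M|\le\sum_{x\text{ selected}}\ \sum_{y\in\mathbf B_x}t_x^2\le4\sum_{y\in\I}t_y^2=16\,n\,\mathcal O_m(f).
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:p3}

We use the following form of Assouad's argument. On each of several disjoint sets of pixels $Q$, choose independently and uniformly one of two patterns, at Euclidean distance $\Delta_Q$ from each other. Keep the other pixels fixed. The average risk of any estimator is then at least
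\begin{equation}
\frac1n\sum_Q\frac{\Delta_Q^2}4\,\Phi\Bigl(-\frac{\Delta_Q}{2\sigma}\Bigr), \label{assouad}
\end{equation}
where $\Phi$ is the standard normal distribution function. Indeed, the test that picks the pattern nearest to the estimate errs with probability at least $\Phi(-\Delta_Q/(2\sigma))$. When it errs, the estimate is at distance at least $\Delta_Q/2$ from the truth on $Q$.

First give each pixel the value $0$ or $\delta/2$. These images belong to the class, with $\M=\{0\}$. Since $\delta\le\sigma$, the bound (\ref{assouad}) is at least $c_0\delta^2$.

Next divide $\I$ into square blocks of $m$ pixels, and give each block the value $0$ or $\sigma/\sqrt m$. Then $\Delta_Q=\sigma$, and (\ref{assouad}) is at least $c_0\sigma^2/m$. We check that these images belong to the class, with $\M=\mathcal P_m(f)$. A patch is determined by a vertical cut, a horizontal cut and four binary values. Hence $|\M|\le16m$, and it remains to bound the local rank.

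Let $v_0$ and $v$ be patches in a ball of radius $t$, with $v_0$ fixed. Their cuts divide each side of the patch into at most three intervals, and $v-v_0$ is constant on the resulting rectangles. Each interval has an endpoint at an end of the side or at the cut of $v_0$. Keep this endpoint and shorten the interval to the largest possible length of the form $\lceil(1+\theta)^i\rceil$, where $\theta=2^{-15}$ and $i\ge0$. Each rectangle loses at most a fraction $2\theta$ of its area.

For fixed $v_0$ there are at most $CL^2$ possible shortened rectangles. The span of their indicators and of $v_0$ lies within $\sqrt{2\theta}\,\|v-v_0\|\le t/64$ of $v$. Thus $r(\M)\le C_2L^2$. Taking the larger of the two lower bounds proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:generic}}\label{sec:p4}

We use the small ball inequality of Rudelson and Vershynin \cite[Corollary 2.4]{RV}. If $\mathsf A$ is a matrix, $\chi$ is a vector of independent symmetric signs and $y$ is a fixed vector, then
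\begin{equation}
\mathbb P\bigl(\|\mathsf A\chi-y\|<\tfrac12\|\mathsf A\|_F\bigr)\le2\exp\bigl(-c_0\|\mathsf A\|_F^2/\|\mathsf A\|_{\op}^2\bigr), \label{small}
\end{equation}
with an absolute constant $c_0$.

Let $g=g_0+\nu\xi$ and $s=2^{-i}$ with $i\ge1$. Fix a pair $p,p'$ as in the definition of roughness. Let $A\ge40$ be a constant, and choose $j$ so that $w=2^{-j}$ lies in $(s/(2Ai),s/(Ai)]$. Put $I_l=(lw,(l+1)w)$ and $\Lambda_l(t)=\Lambda(t/w-l)$. Let $u$ be uniform on $\Omega$.

Condition on the coordinate of $u$ along which $p$ has the smaller absolute slope. Then $p(u)$ is uniform on an interval of length at least $s/2\ge w$. Hence $p(u)$ has density at most $2/s$, and it lies within $w/100$ of $w\mathbb Z$ with probability at most $1/25$.

If $|p-p'|\le w$ somewhere, then $\osc(p-p')\ge s/2$. The same density bound, applied to $p-p'$, shows that $|p(u)-p'(u)|\le w$ has probability at most $8w/s\le1/5$.

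Call $l$ \emph{heavy} if $p'(u)\in I_l$ has probability more than $8w/s$, and \emph{light} otherwise. There are at most $s/(8w)$ heavy indices, so $p(u)$ falls in a heavy interval with probability at most $1/4$.

By these three bounds, with probability at least $1/2$ there is a light $l$ with $\Lambda_l(p(u))\ge1/100$ and $\Lambda_l(p'(u))=0$. Let $\mathsf A$ be the operator whose columns are the finitely many nonzero functions $\Lambda_l\circ p-\Lambda_l\circ p'$ with $l$ light. Then $\|\mathsf A\|_F^2\ge\frac12\cdot10^{-4}$. The $\Lambda_l$ are bounded by $1/2$ and vanish outside the disjoint intervals $I_l$, so
\[
\|\mathsf A\|_{\op}\le\tfrac12\sqrt{2w/s}+\tfrac12\sqrt{8w/s},\qquad\|\mathsf A\|_{\op}^2\le\frac5{Ai}.
\]

Condition on all signs except the $\xi_{jl}$ with $l$ light, and apply (\ref{small}). Fix $A$ as a large enough absolute constant. Since $j\le Ci$ and $w^\gamma\ge s^\gamma/(2Ai)$, we obtain
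\begin{equation}
\mathbb P\bigl(\|g\circ p-g\circ p'\|<c_0\nu s^\gamma i^{-3}\bigr)\le2e^{-10i}. \label{onepair}
\end{equation}

The admissible pairs form a bounded subset of $\mathbb R^6$. It contains an $s^2$-net, for the supremum norm on $\Omega$, of at most $C2^{12i}$ pairs. The series $\sum_i2^{12i}e^{-10i}$ converges. By the Borel--Cantelli lemma, almost surely no pair of the net realizes the event in (\ref{onepair}) once $i$ is large. Replacing a pair by a nearest pair of the net changes the norm by $O(s^{2\gamma})=o(s^\gamma i^{-3})$.

Thus (\ref{rough}) holds, with a fixed constant, for all $s=2^{-i}$ with $i\ge i_0$, where $i_0$ is random. For arbitrary $s\in(0,1]$, apply this with $i=\max(i_0,\lceil\log_2(1/s)\rceil)$ and decrease $b$. \qed

\subsection{Proof of Theorem \ref{thm:level}}\label{sec:p5}

Constants may now depend on $\sigma,\gamma,\beta,b$, and $n$ is large. Put $\lambda=\eta^\beta$ and $\psi_n=n^{-\gamma\beta/(\gamma\beta+1)}$. Both $\lambda^{2\gamma}$ and $1/(n\eta^2)$ are of order $\psi_n$. Since $\beta(1-\gamma)<1$, the product $N\lambda$ grows like a positive power of $n$. The step function $f$ satisfies
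\begin{equation}
\sup_{(0,1]^2}|f-g\circ G|\le CN^{-\gamma}\le C\lambda^\gamma. \label{pixel}
\end{equation}

For any choice of one view $\phi_Q$ per inner cell, each point lies in at most an absolute number of the squares $\phi_Q(\Omega)$. A change of variables gives, for every square integrable $e$,
\begin{equation}
\sum_Q\|e\circ\phi_Q\|^2\le C\eta^{-2}\int_{[0,1]^2}e^2,\qquad\int_Qe^2\le C\eta^2\|e\circ\phi_Q\|^2. \label{overlap}
\end{equation}

Let $\M_g$ be the set of functions $g\circ p$, where $p:\Omega\to[-1,2]$ is affine and $\osc p\le1$. On a view of $Q$, the function $G$ differs from its tangent at $x_Q$ by at most $C\lambda$. With (\ref{holder}) and (\ref{pixel}), this gives
\begin{equation}
\dist(f\circ\phi,\M_g)\le C\lambda^\gamma\quad\text{for every view }\phi. \label{near}
\end{equation}

We need three more lemmas.

\begin{lemma}\label{lem:noise2}
There is an absolute constant $C_3$ such that, with probability at least $1-n^{-2}$, for all sets $S$ of inner cells, all choices of their views and all prices $D$,
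\[
\bigl\|(\Pi_{DB,B}(\varepsilon\circ\phi_Q))_{Q\in S}\bigr\|_{\op}^2\le\frac{C_3\sigma^2L}{n\eta^2}\bigl(DB^2+|S|\bigr).
\]
\end{lemma}

\begin{proof}
Fix $S$, the views, $D$, and unit vectors $a\in\mathbb R^S$ and $v\in V_{DB,B}$. By (\ref{overlap}), the linear form $\sum_Qa_Q\langle e\circ\phi_Q,v\rangle$ is bounded by $C\eta^{-1}\|e\|_n$ on images $e$. Its value at $e=\varepsilon$ is therefore Gaussian with variance at most $C\sigma^2/(n\eta^2)$.

The operator norm is at most twice the maximum of these values over $1/4$-nets of the two unit spheres. The nets give at most $9^{DB^2+|S|}$ pairs. There are at most $n^{Cs}$ choices of a set of $s$ cells together with their views. For $C_3$ large, the Gaussian tail bound makes the probability of failure at most $\sum_{s,D\ge1}n^{-3(s+D)}\le n^{-2}$.
\end{proof}

\begin{lemma}\label{lem:geom}
\emph{(i)} We have $r_{1/L}(\M_g)\le27B^3$.

\emph{(ii)} For all $v\in\M_g$, $D\ge1$ and $c\in V_{D,1}$, we have $\dist(v,V_{DB,B})\le\|v-c\|/L+1/n$.
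\end{lemma}

\begin{proof}
For large $n$,
\begin{equation}
B^\gamma\ge L^5,\qquad\omega(s)>2s^\gamma L^{-4}\quad\text{for }n^{-2}\le s\le1. \label{omega}
\end{equation}

(i) Consider a ball of radius $t\ge1/n$, and put $s=(L^4t)^{1/\gamma}\ge n^{-2}$. Consider all the affine functions $p$ in the definition of $\M_g$ for which $g\circ p$ lies in the ball.

Suppose that all of them have $\osc p\le s$. Then each $g\circ p$ is within $(s/B)^\gamma\le t/L$ of $V_{B,B}$, which has dimension $B^2$.

Otherwise one of them has $s<\osc p\le1$. Any other one, $p'$, satisfies $\sup|p-p'|<s$, because (\ref{rough}) and (\ref{omega}) would otherwise give $\|g\circ p-g\circ p'\|>2t$. Affine functions form a space of dimension three. So there are at most $(1+2B)^3\le27B^3$ affine functions $p_k$ such that every $p'$ is uniformly within $s/B$ of one of them. The span of the $g\circ p_k$ lies within $(s/B)^\gamma\le t/L$ of every $g\circ p'$.

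(ii) Let $v=g\circ p$. The oscillation of $p$ takes the same value $s\le1$ on each rectangle of the $D\times1$ partition. It equals $s/B$ on the rectangles of the $DB\times B$ partition. Hence $\dist(v,V_{DB,B})\le s^\gamma L^{-5}$. If $s<n^{-2}$, this is at most $1/n$.

Suppose that $s\ge n^{-2}$. Map $\Omega$ affinely onto one rectangle of the $D\times1$ partition, and let $p_1$ be $p$ in these coordinates. Put $p_2(u)=p_1(-u)$, so that $\sup|p_1-p_2|=\osc p_1=s$. For every constant $z$, symmetry and (\ref{rough}) give
\[
2\|g\circ p_1-z\|\ge\|g\circ p_1-g\circ p_2\|\ge\omega(s).
\]
Since $c$ is constant on each rectangle, it follows that $\|v-c\|\ge\omega(s)/2\ge s^\gamma L^{-4}$. This proves (ii).
\end{proof}

\begin{lemma}\label{lem:proto}
Let $\delta_t=\|f_t-f\|_n$. At step $t$ of Algorithm 2 there is a list $\mathcal C^*$ of candidates, of total price at most $K$, with
\[
\Gamma(\mathcal C^*)\le C\eta^{-2}(\delta_t^2+\lambda^{2\gamma}).
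\]
\end{lemma}

\begin{proof}
For $j\ge0$ with $2^j\lambda\le8\eta$, and for $z\in2^{j-1}\lambda\mathbb Z\cap[-1,2]$, put
\[
v_{j,z}(u)=g(z+2^j\lambda u_1).
\]
This function lies within $(2\lambda)^\gamma$ of $V_{2^j,1}$. We claim that each inner cell $Q$ has a view $\phi_Q^*$ and a pair $(j,z)$ with
\begin{equation}
\|f\circ\phi_Q^*-v_{j,z}\|\le C\lambda^\gamma. \label{proto}
\end{equation}

Let $a=\nabla G(x_Q)$. If $4\eta|a|_2<\lambda$, then $G$ varies by at most $C\lambda$ on any view of $Q$. In this case take any view, $j=0$, and $z$ nearest to $G(x_Q)$.

Otherwise choose $\ell\in[4\eta,8\eta]$ and $j\ge0$ with $\ell|a|_2=2^j\lambda$. Choose the rotation that sends the first coordinate vector to $a/|a|_2$. Choose $x=x_Q+\theta a/|a|_2$ with $|\theta|\le\ell/4$, so that $z=G(x_Q)+\theta|a|_2$ belongs to $2^{j-1}\lambda\mathbb Z$. The resulting map $\phi$ satisfies
\[
|G(\phi(u))-z-2^j\lambda u_1|\le C\lambda\quad\text{on }\Omega .
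\]
The cell $Q$ lies within $\ell/2$ of $x$. Rounding the parameters to multiples of $1/n$ therefore gives a view, and it changes $\phi$ by at most $C/n$. With (\ref{pixel}), this proves (\ref{proto}).

Put $e_Q=\|(f_t-f)\circ\phi_Q^*\|$. Among the cells with the same pair $(j,z)$, choose a cell $Q'$ with the least $e_Q$. Put $c=\Pi_{2^j,1}(f_t\circ\phi^*_{Q'})$ in $\mathcal C^*$. For every cell $Q$ with this pair,
\[
\|f_t\circ\phi_Q^*-c\|\le e_Q+e_{Q'}+C\lambda^\gamma\le2e_Q+C\lambda^\gamma .
\]
The bound on $\Gamma(\mathcal C^*)$ follows from (\ref{overlap}), since there are at most $\eta^{-2}$ inner cells.

For each of the at most $CL$ values of $j$, there are at most $C/(2^j\lambda)$ values of $z$, each of price $2^j$. As $\beta\le2$, the total price is at most $CL/\lambda\le CL\eta^{-2}\le K$.
\end{proof}

We now prove (\ref{levelup}). Work on the event of Lemma \ref{lem:noise2}. At step $t$ put $P_Q=f\circ\phi_Q$, and let $c(Q)$ be the center assigned to $Q$. Lemmas \ref{lem:greedy} and \ref{lem:proto}, together with (\ref{overlap}), give
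\begin{equation}
\sum_Q\|P_Q-c(Q)\|^2\le C\eta^{-2}(\delta_t^2+\lambda^{2\gamma}). \label{radius2}
\end{equation}

Fix a group $S$ with center $c$ of price $D$. Write $V=V_{DB,B}$ and $\Pi=\Pi_{DB,B}$. Let $W$ be the subspace of Lemma \ref{lem:space} for $\M_g$, $c$ and $\kappa=1/L$. By Lemma \ref{lem:geom} and (\ref{near}), we have $\dim W\le CLB^3$ and
\[
\dist(P_Q,W)+\dist(P_Q,V)\le\frac3L\|P_Q-c\|+C\lambda^\gamma .
\]
Since $\widehat X_Q\in V$,
\[
\|\widehat X_Q-P_Q\|^2=\|\widehat X_Q-\Pi P_Q\|^2+\dist^2(P_Q,V).
\]
Apply Lemma \ref{lem:svd} to the vectors $\Pi P_Q$ and the subspace $\Pi W$, noting that $\dist(\Pi P_Q,\Pi W)\le\dist(P_Q,W)$. We obtain
\begin{equation}
\sum_{Q\in S}\|\widehat X_Q-P_Q\|^2\le\frac C{L^2}\sum_{Q\in S}\|P_Q-c\|^2+C|S|\lambda^{2\gamma}+CLB^3\tau_S^2 . \label{group2}
\end{equation}
The prices of the centers add up to at most $3KL$, so
\[
\sum_S\tau_S^2\le\frac{CL}{n\eta^2}\bigl(3KLB^2+\eta^{-2}\bigr)\le CL^{24}\eta^{-2}\psi_n .
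\]

Let $\mathcal E$ be the integral of $(f_t-f)^2$ over the border, which does not depend on $t$. Averaging over pixel squares and clipping do not increase the error. Combining (\ref{overlap}), (\ref{radius2}) and (\ref{group2}), we find
\[
\delta_{t+1}^2\le\mathcal E+C\eta^2\sum_Q\|\widehat X_Q-P_Q\|^2\le\frac C{L^2}\,\delta_t^2+\mathcal E+CL^{55}\psi_n .
\]
For large $n$ we have $C/L^2\le1/4$, so $\delta_T^2\le n^{-2}+2\mathcal E+CL^{55}\psi_n$. The complement of the event adds at most $n^{-2}$ to the risk.

It remains to bound $\E\,\mathcal E$. The border has area at most $C\eta$. The local mean with radius $h=n^{-1/(2\gamma+2)}$ has mean squared error at most $C(h^{2\gamma}+1/(nh^2))$ at each pixel. Hence
\[
\E\,\mathcal E\le C\eta\,n^{-\gamma/(\gamma+1)}\le C\psi_n .
\]
The last inequality amounts to $\gamma(2\beta-3)\le1$, which holds in our range. This proves (\ref{levelup}).

Finally we prove (\ref{levellow}). Let $\varphi$ be a smooth function with values in $[0,1]$, supported in $(-1/2,1/2)^2$ and equal to $1$ on $[-1/4,1/4]^2$. For $\theta_Q\in\{0,1\}$, indexed by the inner cells, put
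\[
G_\theta(x)=\frac14+\frac{x_1}2+c_1\lambda\sum_Q\theta_Q\,\varphi\Bigl(\frac{x-x_Q}\eta\Bigr).
\]
The bumps have disjoint supports, so $G_\theta\in\mathcal G_\beta$ if $c_1>0$ is small. On each inner cell the image takes one of two patterns. By (\ref{holder}), their Euclidean distance satisfies $\Delta_Q^2\le n\eta^2\lambda^{2\gamma}\le C$.

On the central square of $Q$ of side $\eta/2$, the two versions of $G_\theta$ are affine. They differ by $c_1\lambda$ and have oscillation $\eta/4\ge c_1\lambda$. By (\ref{rough}) and (\ref{pixel}),
\[
\Delta_Q^2\ge\frac{n\eta^2}4\bigl(\omega(c_1\lambda)-CN^{-\gamma}\bigr)^2\ge c_0L^{-6},
\]
because $N\lambda$ grows like a power of $n$. There are at least $\eta^{-2}/2$ inner cells. Hence (\ref{assouad}) is at least $c_0L^{-6}/(n\eta^2)$, which proves (\ref{levellow}). \qed

\end{document}
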